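# A Short Proof of Exact Penalization for Orthogonal NMF Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Chang, Cui and Pang approach clustering by orthogonal non-negative matrix factorization (ONMF) through two non-convex penalties, one smooth and one non-smooth. Their main theoretical result is that both penalties are exact: beyond a finite penalty parameter, local minimizers of the smooth problem and d-stationary points of the non-smooth problem satisfy the clustering constraint. In this paper, we give a shorter proof that uses only one-variable calculus. Rescaling each factor shows that, at an infeasible stationary point, the centroid matrix is bounded independently of the penalty parameter. Changing one or two entries of the assignment matrix then gives a contradiction. The proof yields explicit thresholds, valid for all solutions at once, and removes the boundedness assumption from the non-smooth result. We also give the exact condition under which their companion result on limits of stationary points holds.

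## I. Introduction

Clustering asks for a partition of data samples into groups of similar samples. The K-means model represents each sample by one of $K$ centroids. The ONMF model [1], [2] allows a non-negative multiple of a centroid instead. It approximates the data matrix by a product $\mathbf W\mathbf H$ of non-negative matrices, where no column of $\mathbf H$ has more than one positive entry.

This constraint is combinatorial. Wang, Chang, Cui and Pang [3], [4] replace it by a non-convex penalty (NCP), so that only sign constraints remain. The approach is justified by their exact penalty theorem, which has a smooth form [4, Theorem 1] and a non-smooth form [4, Theorem 3]. We reprove both forms.

### A. Related Works

The closest proofs are those in [4]. In the smooth case, an infeasible local minimizer $(\mathbf W^\star,\mathbf H^\star)$ is surrounded by a family of nearby points, one for each positive entry of an offending column. The authors compute weights expressing $\mathbf H^\star$ as a convex combination of these points, establish strong concavity on a hyperplane, and apply Jensen's inequality. The resulting threshold is a Lipschitz constant that depends on $\mathbf W^\star$. Since $\mathbf W^\star$ varies with the penalty parameter, a further bound is needed to obtain the single threshold that the theorem asserts. In the non-smooth case, the proof assumes bounded stationary points, and uses the subdifferential of the infinity norm and a description of the tangent cone of the feasible set.

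Other exact penalty results concern related formulations. References [5] and [6] use error bounds or concave minimization for the compact set of non-negative matrices with orthonormal columns. Their formulations keep a norm constraint that is absent from [4]. Reference [7] studies d-stationary points for the trimmed $\ell_1$ norm, which includes the non-smooth penalty below. Its basic criterion [7, Lemma 6] requires a bound on the directional derivatives of the loss at the point in question. For the factorization loss, such a bound still has to be supplied.

The devices we use have known origins. Rescaling the factors to balance their regularizers is standard. Cohen and Leplat [8] treat it systematically for global minimizers and positive-definite homogeneous regularizers. Shifting mass between two coordinates is the argument of Motzkin and Straus [9], and lowering non-maximal entries is the descent step in [4] and [7]. From memory, the conference paper [3] also uses rescaling for the smooth penalty without regularization, and we claim no novelty for that case.

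### B. Contributions

Our main step is to apply the rescaling argument to stationary points of the penalized problems, with the penalty treated as one more homogeneous regularizer. This gives one identity (Proposition 1) that serves both penalties. The smooth theorem then follows from the sign of the leading coefficient of a scalar quadratic. The non-smooth theorem follows from the sign of one partial derivative. No result of [3]–[9] is used in the proofs.

For completeness, we also treat [4, Theorem 2], which concerns limits of stationary points of the smooth problem. Read literally, it needs an additional condition on zero columns. We give a necessary and sufficient condition, and an example in which it fails. The algorithms of [4] and their convergence analysis are outside our scope.

**Synopsis:** Section II sets up the problems and states the scaling identity. Section III states the theorems, Section IV gives two examples, and Section V concludes. The whole exact penalty proof is in Appendices A, B and D.

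**Notation:** A matrix $\mathbf H$ has columns $\mathbf h_j$ and entries $h_{ij}$, and likewise for other matrices. Matrix inequalities are entrywise. We write $\mathbf e_i$ for a coordinate vector, $\mathbf 1$ for the vector of ones, and $\langle\cdot,\cdot\rangle$ for the inner product associated with the Frobenius norm $\|\cdot\|_F$. A pair $(\mathbf W,\mathbf H)$ is sometimes abbreviated to $\mathbf Z$.

## II. Clustering Model and Penalized Problems

### A. Clustering Formulation

Fix a non-negative data matrix $\mathbf X\in\mathbb R^{M\times N}$ and parameters $\mu_w,\mu_h\ge0$. Let $\Omega$ be the orthant of non-negative pairs $(\mathbf W,\mathbf H)\in\mathbb R^{M\times K}\times\mathbb R^{K\times N}$. Call a column of $\mathbf H$ *mixed* if it has at least two positive entries. Let $\mathcal S\subseteq\Omega$ consist of the pairs with no mixed column. We call these pairs *feasible*.

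> **Clustering formulation [4]:**
> $$\min_{(\mathbf W,\mathbf H)\in\mathcal S}\ F(\mathbf W,\mathbf H)\triangleq\|\mathbf X-\mathbf W\mathbf H\|_F^2+\frac{\mu_w}{2}\|\mathbf W\|_F^2+\frac{\mu_h}{2}\|\mathbf H\|_F^2. \tag{1}$$

In [4], the same set $\mathcal S$ is described by the equations $\|\mathbf h_j\|_p^v=\|\mathbf h_j\|_q^v$, with $1\le p<q$ and $v>0$. For later use, note that on $\Omega$,

$$\frac{\partial F}{\partial h_{kj}}=2\mathbf w_k^\top(\mathbf W\mathbf h_j-\mathbf x_j)+\mu_hh_{kj}\ \ge\ -2\mathbf w_k^\top\mathbf x_j. \tag{2}$$

### B. Penalized Problems and Their Stationary Points

The two penalties are

$$P_2(\mathbf H)\triangleq\sum_{j=1}^N\big((\mathbf 1^\top\mathbf h_j)^2-\|\mathbf h_j\|_2^2\big),\qquad P_1(\mathbf H)\triangleq\sum_{j=1}^N\big(\mathbf 1^\top\mathbf h_j-\|\mathbf h_j\|_\infty\big).$$

For $\mathbf H\ge\mathbf 0$, the $j$th term of either sum is positive if $\mathbf h_j$ is mixed, and zero otherwise. Moreover, $P_v(t\mathbf H)=t^vP_v(\mathbf H)$ for $t>0$. Given $\rho>0$, the smooth ($v=2$) and non-smooth ($v=1$) penalized problems are

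$$\min_{\Omega}\ G_\rho\triangleq F+\frac\rho2P_2, \tag{3}$$

$$\min_{\Omega}\ F_\rho\triangleq F+\rho P_1. \tag{4}$$

Both objectives are locally Lipschitz and directionally differentiable, and both equal $F$ on $\mathcal S$. We use the solution concepts of [4].

**Definition 1 (Tangent).** A direction $\mathbf D$ is a tangent of a closed set $\mathcal C$ at $\mathbf Z\in\mathcal C$ if $\mathbf Z+\tau_r\mathbf D^r\in\mathcal C$ for some sequences $\mathbf D^r\to\mathbf D$ and $\tau_r\searrow0$.

**Definition 2 (Stationarity).** A point $\mathbf Z\in\mathcal C$ is *B-stationary* for $\min_{\mathcal C}f$ if the directional derivative $f'(\mathbf Z;\mathbf D)$ is non-negative for every tangent $\mathbf D$ of $\mathcal C$ at $\mathbf Z$. When $\mathcal C$ is convex, such a point is called *d-stationary*, or just *stationary* if $f$ is also differentiable.

Our thresholds are expressed through the constant

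$$\beta\triangleq\begin{cases}\|\mathbf X\|_F/\sqrt{2\mu_w}, & \mu_w>0,\\ 0, & \mu_w=0.\end{cases}$$

The following proposition is proved in Appendix A.

**Proposition 1.** *Let $\rho>0$, and let $(\mathbf W,\mathbf H)$ be a d-stationary point of (3) or (4), with $v=2$ or $v=1$ respectively. Then*

$$\mu_h\|\mathbf H\|_F^2+\rho P_v(\mathbf H)=\mu_w\|\mathbf W\|_F^2\le\tfrac12\|\mathbf X\|_F^2. \tag{5}$$

*In particular, if $\mathbf H$ has a mixed column, then $\mu_w>0$ and $\|\mathbf W\|_F\le\beta$.*

The penalty can be made arbitrarily small, without changing $\mathbf W\mathbf H$, by shrinking $\mathbf H$ and enlarging $\mathbf W$. This is the obstacle to a uniform threshold. Proposition 1 limits how far it can go at a stationary point, whatever the value of $\rho$.

## III. Exactness of the Non-Convex Penalty Method

The theorems below carry the same numbers as their counterparts in [4].

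### A. Smooth NCP Method

**Theorem 1.** *If $\rho>\mu_h+\beta^2$, then every local minimizer of (3) is feasible and is a local minimizer of (1).*

Appendix B contains the proof. Any positive number $\rho^\star\ge\mu_h+\beta^2$ therefore serves as the threshold in [4, Theorem 1], for all $\mu_w,\mu_h\ge0$.

The next theorem concerns stationary points that need not be local minimizers.

**Theorem 2.** *Let $\rho_r\to\infty$, let $(\mathbf W^r,\mathbf H^r)$ be stationary for (3) with $\rho=\rho_r$, and suppose that $(\mathbf W^r,\mathbf H^r)\to(\bar{\mathbf W},\bar{\mathbf H})$. Then the limit is feasible. It is B-stationary for (1) if and only if*

$$\bar{\mathbf W}^\top\mathbf x_j=\mathbf 0\quad\text{for every } j \text{ with } \bar{\mathbf h}_j=\mathbf 0. \tag{6}$$

*In particular, it is B-stationary if $\bar{\mathbf H}$ has no zero column.*

Appendix C contains the proof. The statement in [4] asks only that the limit be non-zero, whereas its proof uses that each column of $\bar{\mathbf H}$ is non-zero. Theorem 2 includes the columnwise reading. Section IV-B shows that the literal reading is false.

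### B. Non-smooth NCP Method

**Theorem 3.** *If $\rho>2\beta\max_j\|\mathbf x_j\|_2$, then every d-stationary point of (4) is feasible and is B-stationary for (1).*

Appendix D contains the proof. This is [4, Theorem 3] with an explicit threshold and without the boundedness assumption.

**Remark 1 (Comparison with the original proofs).** For Theorem 1, a single line through the minimizer replaces the family of neighbors, the convex weights, the strong concavity estimate and Jensen's inequality. For Theorem 3, lowering a single entry changes the penalty linearly, so no subdifferential is needed. The one-sided bound (2) does not involve $\mathbf H$, and the tangent cone of $\mathcal S$ is never computed. The only added ingredient is Proposition 1, which supplies the bound that [4] leaves implicit in the first case and assumes in the second.

**Remark 2 (The case $\mu_w=0$).** Here (5) shows that every d-stationary point of either penalized problem is feasible, for every $\rho>0$. If in addition $\mu_h>0$, then (5) forces $\mathbf H=\mathbf 0$. This agrees with the known degeneracy of factorizations in which only one factor is regularized [8].

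## IV. Examples

The examples show the limits of the theorems and are not used in the proofs. Both have $K=2$.

### A. Size of the Thresholds

Let $\mu_w=\mu_h=\mu\in(0,1/13]$ and

$$\mathbf X=\begin{bmatrix}1&0&1\\0&1&1\end{bmatrix}.$$

At a feasible point, two of the three columns of $\mathbf W\mathbf H$ are multiples of the same centroid. Hence $F$ is at least the smallest squared singular value of the corresponding $2\times2$ submatrix of $\mathbf X$. This value is $1$ or $(3-\sqrt5)/2$, so $F>1/3$ on $\mathcal S$.

With $s=1/\sqrt{9\mu}$, the penalized objective at $(s\mathbf I_2,\mathbf X/s)$ equals

$$\tfrac19+18\mu^2+\rho\,(9\mu)^{v/2}.$$

This is at most $1/3$ when $\rho\le\frac19(9\mu)^{-v/2}$. For such $\rho$, the global minimizers, which exist by coercivity, are infeasible.

Any valid thresholds in Theorems 1 and 3 are thus at least $1/(81\mu)$ and $1/(27\sqrt\mu)$, respectively. Ours are $\mu+2/\mu$ and $4/\sqrt\mu$, so their orders as $\mu\to0$ cannot be improved.

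### B. A Limit That Is Not B-Stationary

Let $\mu_w=\mu_h=1$. For $\rho\ge3$, put $b=2/\rho$, $a=\sqrt{1-b^2}$ and

$$\mathbf X=\begin{bmatrix}1&0&0\\0&1&1\end{bmatrix},\quad \mathbf W=\frac1{\sqrt2}\begin{bmatrix}a&0\\b&1\end{bmatrix},\quad \mathbf H=\frac1{\sqrt2}\begin{bmatrix}a&b&0\\0&0&1\end{bmatrix}.$$

Since $\mathbf X\mathbf H^\top=\mathbf W$ and $\mathbf H\mathbf H^\top=\frac12\mathbf I_2$, we have $\nabla_{\mathbf W}G_\rho=\mathbf 0$. Also,

$$\nabla_{\mathbf H}G_\rho=\frac1{\sqrt2}\begin{bmatrix}0&0&-b\\ab&b^2-2&0\end{bmatrix}+\frac\rho{\sqrt2}\begin{bmatrix}0&0&1\\a&b&0\end{bmatrix}=\frac1{\sqrt2}\begin{bmatrix}0&0&\rho-b\\a(b+\rho)&b^2&0\end{bmatrix}.$$

This matrix is non-negative and vanishes on the support of $\mathbf H$, so $(\mathbf W,\mathbf H)$ is stationary for (3).

These points are bounded. As $\rho\to\infty$, they converge to the non-zero pair $\bar{\mathbf W}=\mathbf I_2/\sqrt2$, $\bar{\mathbf H}=[\mathbf e_1,\mathbf 0,\mathbf e_2]/\sqrt2$. There, increasing $h_{22}$ preserves feasibility, while $\partial F/\partial h_{22}=-\sqrt2$. The limit is therefore not B-stationary.

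## V. Conclusion

We have derived the exactness of both penalties of [4] from one scaling identity and one elementary perturbation for each penalty. The thresholds depend only on the data and the regularization parameters. Since algorithms stop at approximately stationary points, a natural next question is how the thresholds change when (5) holds only approximately.

## Appendix A: Proof of Proposition 1

Put $\mathbf Y=\mathbf W\mathbf H$. For $s,t>0$, the penalized objective at $(s\mathbf W,t\mathbf H)\in\Omega$ is the polynomial

$$\|\mathbf X-st\,\mathbf Y\|_F^2+\frac{\mu_w}2s^2\|\mathbf W\|_F^2+\frac{\mu_h}2t^2\|\mathbf H\|_F^2+\frac\rho v\,t^vP_v(\mathbf H).$$

Each of $s$ and $t$ can move in either direction from $1$. By d-stationarity, both partial derivatives vanish at $s=t=1$, that is,

$$\mu_w\|\mathbf W\|_F^2=2\langle\mathbf X-\mathbf Y,\mathbf Y\rangle=\mu_h\|\mathbf H\|_F^2+\rho P_v(\mathbf H).$$

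The middle term equals $\frac12\|\mathbf X\|_F^2-\frac12\|\mathbf X-2\mathbf Y\|_F^2$, which proves (5). A mixed column makes the left side of (5) positive. Then $\mu_w>0$, and (5) gives $\|\mathbf W\|_F\le\beta$. ∎

## Appendix B: Proof of Theorem 1

Let $(\mathbf W,\mathbf H)$ be a local minimizer of (3), and hence a stationary point. Suppose that $h_{ij},h_{kj}>0$ with $i\ne k$. Replace $\mathbf h_j$ by $\mathbf h_j+t(\mathbf e_i-\mathbf e_k)$, which is non-negative for small $|t|$. The column sum does not change, so $G_\rho$ becomes a quadratic in $t$ whose $t^2$ coefficient is

$$\|\mathbf w_i-\mathbf w_k\|_2^2+\mu_h-\rho\ \le\ \|\mathbf W\|_F^2+\mu_h-\rho\ \le\ \beta^2+\mu_h-\rho\ <\ 0.$$

The first inequality uses $\mathbf w_i^\top\mathbf w_k\ge0$, and the second is Proposition 1. Such a quadratic cannot have a local minimum at $t=0$. Hence $(\mathbf W,\mathbf H)\in\mathcal S$.

Since $\mathcal S\subseteq\Omega$ and $G_\rho=F$ on $\mathcal S$, the point is also a local minimizer of (1). ∎

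## Appendix C: Proof of Theorem 2

Write $\mathbf Z^r\to\bar{\mathbf Z}$ for the given sequence. We begin with the complementarity argument of [4, Appendix C]. Stationarity gives

$$\frac{\partial F}{\partial h_{kj}}(\mathbf Z^r)+\rho_r\sum_{\ell\ne k}h^r_{\ell j}=0\qquad\text{whenever } h^r_{kj}>0. \tag{7}$$

Let $\bar h_{ij}>0$. Then $\rho_rh^r_{ij}\to\infty$, while $\nabla F(\mathbf Z^r)$ converges. For large $r$, (7) therefore forces $h^r_{kj}=0$ for all $k\ne i$. Taking $k=i$ in (7) then gives $\frac{\partial F}{\partial h_{ij}}(\mathbf Z^r)=0$. In the limit, $\bar{\mathbf Z}$ is feasible and $\nabla_{\mathbf H}F(\bar{\mathbf Z})$ vanishes on the support of $\bar{\mathbf H}$.

The penalty does not involve $\mathbf W$, so stationarity in $\mathbf W$ also passes to the limit:

$$\langle\nabla_{\mathbf W}F(\bar{\mathbf Z}),\mathbf W-\bar{\mathbf W}\rangle\ge0\qquad\text{for all }\mathbf W\ge\mathbf 0. \tag{8}$$

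Assume (6). By the formula in (2), $\nabla_{\mathbf H}F(\bar{\mathbf Z})$ then vanishes on the zero columns of $\bar{\mathbf H}$ as well. If $\mathbf Z=(\mathbf W,\mathbf H)\in\mathcal S$ is close to $\bar{\mathbf Z}$, the positive entries of $\bar{\mathbf H}$ remain positive in $\mathbf H$. Thus $\mathbf H$ can differ from $\bar{\mathbf H}$ only on the support of $\bar{\mathbf H}$ and in its zero columns. Together with (8), this gives $\langle\nabla F(\bar{\mathbf Z}),\mathbf Z-\bar{\mathbf Z}\rangle\ge0$. Apply this to $\mathbf Z=\bar{\mathbf Z}+\tau_r\mathbf D^r$ as in Definition 1, divide by $\tau_r$ and pass to the limit to obtain B-stationarity.

If (6) fails, then $\bar{\mathbf h}_j=\mathbf 0$ and $\bar{\mathbf w}_k^\top\mathbf x_j>0$ for some $j$ and $k$. Increasing $h_{kj}$ preserves feasibility and changes $F$ at the rate $-2\bar{\mathbf w}_k^\top\mathbf x_j<0$. So $\bar{\mathbf Z}$ is not B-stationary. ∎

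## Appendix D: Proof of Theorem 3

Let $\mathbf Z=(\mathbf W,\mathbf H)$ be d-stationary for (4), and suppose that $\mathbf h_j$ is mixed. Choose a largest entry $h_{ij}$ of this column and a positive entry $h_{kj}$ with $k\ne i$. Lowering $h_{kj}$ by $t\in[0,h_{kj}]$ keeps the point in $\Omega$ and leaves $\|\mathbf h_j\|_\infty$ unchanged, so it lowers $P_1$ by exactly $t$. By d-stationarity, (2) and Proposition 1,

$$\rho\ \le\ -\frac{\partial F}{\partial h_{kj}}(\mathbf Z)\ \le\ 2\mathbf w_k^\top\mathbf x_j\ \le\ 2\beta\|\mathbf x_j\|_2,$$

contrary to the choice of $\rho$. Hence $\mathbf Z\in\mathcal S$.

Now let $\mathbf D$ be a tangent of $\mathcal S$ at $\mathbf Z$, with $\tau_r$ and $\mathbf D^r$ as in Definition 1. It is also a tangent of $\Omega$. Since $F$ and $F_\rho$ are locally Lipschitz and agree on $\mathcal S$,

$$F'(\mathbf Z;\mathbf D)=\lim_{r\to\infty}\frac{F(\mathbf Z+\tau_r\mathbf D^r)-F(\mathbf Z)}{\tau_r}=F_\rho'(\mathbf Z;\mathbf D)\ge0.$$

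Thus $\mathbf Z$ is B-stationary for (1). ∎

## References

[1] C. Ding, T. Li, W. Peng, and H. Park, "Orthogonal nonnegative matrix tri-factorizations for clustering," in *Proc. ACM SIGKDD*, 2006.

[2] F. Pompili, N. Gillis, P.-A. Absil, and F. Glineur, "Two algorithms for orthogonal nonnegative matrix factorization with application to clustering," *Neurocomputing*, vol. 141, 2014.

[3] S. Wang, T.-H. Chang, Y. Cui, and J.-S. Pang, "Clustering by orthogonal non-negative matrix factorization: A sequential non-convex penalty approach," in *Proc. IEEE ICASSP*, 2019.

[4] S. Wang, T.-H. Chang, Y. Cui, and J.-S. Pang, "Clustering by orthogonal NMF model and non-convex penalty optimization," arXiv:1906.00570.

[5] B. Jiang, X. Meng, Z. Wen, and X. Chen, "An exact penalty approach for optimization with nonnegative orthogonality constraints," arXiv:1907.12424.

[6] J. Liu, Y. Liu, W.-K. Ma, M. Shao, and A. M.-C. So, "Extreme point pursuit," Parts I and II, arXiv:2403.06506 and arXiv:2403.06513.

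[7] S. Yagishita and J. Gotoh, "Exact penalization at d-stationary points of cardinality- or rank-constrained problem," arXiv:2209.02315.

[8] J. E. Cohen and V. Leplat, "Efficient algorithms for regularized nonnegative scale-invariant low-rank approximation models," arXiv:2403.18517.

[9] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canadian Journal of Mathematics*, vol. 17, pp. 533–540, 1965.
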